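\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathsf Z}
\newcommand{\M}{\mathsf M}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\lv}{\bm l}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Stochastic Kriging with Learned Markovian Covariances:\\ Minimax Rates from a Single Response Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
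Markovian covariance functions (MCFs) make stochastic kriging scalable. A smooth, nondegenerate MCF is the Green's function of a Sturm--Liouville operator $f\mapsto-(uf')'+vf$, so choosing one means choosing two functions. In one dimension the potential $v$ cannot be estimated consistently. We show that in every fixed dimension $D\geq2$ both functions can be learned from a single response surface, and we determine how fast. Let the surface be Gaussian, with a product of nondegenerate MCFs of H\"older smoothness $\beta>2$ as its covariance. Observe it at $n$ independent uniform points, with independent normal errors of standard deviation at most $\sigma\in[0,1]$, and put $m=\min\{n/\log n,\ \sigma^{-1}\sqrt n(\log n)^{D-2}\}$. The minimax squared $\mathsf L^2$ risk has exact order $(m\log n)^{-(2\beta-2)/(2\beta-1)}$ for $u$ and $m^{-(\beta-2)/\beta}$ for $v$. No nonsequential design with the same size and simulation budget improves the first order. None improves the second by more than a logarithmic factor, or at all if $\sigma\geq(\log n)^{D-1}/\sqrt n$. Our estimator uses $\beta$, $\sigma$ and the bounds defining the class, and it is again a product of MCFs. When the trend is linear in its parameters and the error variances are known, kriging with this estimator is asymptotically as accurate as kriging with the true covariance, and its prediction intervals have asymptotically correct coverage.
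\end{abstract}

\section{Introduction}

A simulation metamodel replaces an expensive simulator with a surface fitted to a limited number of runs. Stochastic kriging (SK) \citep{ANS10} treats that surface as a Gaussian field. Its predictions and its error bars both depend on the covariance function of the field, which has to be inferred from the same runs.

\citet{DZ18} proposed to choose the covariance for computational convenience. In one dimension, a Markovian covariance function (MCF) has the form $p(x\wedge y)q(x\vee y)$, and its covariance matrices have explicit tridiagonal inverses. Products of MCFs have sparse inverses on lattices. Ding and Zhang argue that the class is rich because it contains the Green's functions of many Sturm--Liouville (S-L) equations $-(uf')'+vf=0$ with variable coefficients. The equations they fit, however, have constant coefficients.

The richness of the class is useful only if the data can select a member of it. This leads to the question of the present paper. \emph{Can the S-L equations be learned from the simulation outputs without a parametric model, and at what rate?} There is only one surface, on a bounded domain, and it is seen through noise at scattered points. In one dimension even the complete noiseless path does not determine $v$. We show that from dimension two onward both coefficients can be learned, and we find the minimax rates, including their logarithmic factors.

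\subsection{Main Contributions}

Throughout, $D\geq2$ is fixed and the factors of the covariance are nondegenerate MCFs of smoothness $\beta>2$.

First, for uniform random designs we determine the minimax rates for $u$, for $v$, and for the slopes of $p$ and $q$ (Theorem~\ref{thm:main}). One formula covers all noise levels from zero to one. The powers of $n$ in these rates do not depend on $D$.

Second, we prove lower bounds for every nonsequential design and every allocation of replications (Theorem~\ref{thm:design}). Random designs are rate-optimal for $u$. They are rate-optimal for $v$ unless the noise is very small, in which case they lose at most a logarithmic factor. On lattices, the rate for $v$ necessarily deteriorates as $D$ grows.

Third, we identify the correct logarithm for noiseless random designs. We show that $n$ random points devote only $O(n/\log n)$ degrees of freedom to a given smooth profile in one coordinate (Proposition~\ref{prop:baker}). The proof uses an invariance of the pinned Brownian sheet under the baker's map.

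Fourth, for a linear trend model and known error variances, we show that SK with the learned covariance is asymptotically efficient and reports an asymptotically correct mean squared error (MSE), uniformly over prediction targets (Theorem~\ref{thm:plugin}). The learned covariance is a product of MCFs, so the inversion formulas of \citet{DZ18} apply to it.

\subsection{Related Literature}

The closest results on product covariances are parametric. \citet{Ying93} showed that all parameters of a product exponential covariance can be estimated from noiseless lattice data when $D\geq2$, and \citet{vdV96} proved efficiency. \citet{Loh05} treated a smoother product family, and \citet{CSY00} treated noise in one dimension. See \citet{Bachoc20} for an introduction to this theory and \citet{QBL26} for recent progress on the Gaussian kernel. The idea that the other coordinates supply replicates of a given factor underlies Ying's result, and also the estimation of Kronecker covariances from one data matrix \citep{Zhou14}. We use it for unknown functions and scattered noisy data. There the number of usable replicates depends on the resolution, and this dependence determines the rates. Prediction with a given product MCF on sparse grids is studied by \citet{DZ24}.

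Nonparametric results from one realization on a bounded domain have mostly concerned features visible in local increments. Examples are deformations \citep{AC09} and volatility under noise \citep{MS10,Reiss11}. Our coefficient $u$ is such a feature. Our estimator of it follows the spectral approach of the last two papers, and at fixed noise it has the same power of $n$. The potential $v$ is not such a feature.

Drifts and Markovian covariances can be estimated from independent sample paths \citep{CG20,MSP24,NP26}. In particular, \citet{MSP24} recover the coefficients of a linear stochastic differential equation from derivatives of an estimated covariance, as we do. \citet{GHR04} recover an S-L operator from a long record of a diffusion. To our knowledge, no minimax rates were known for the S-L coefficients of a product covariance observed once on a bounded domain.

Our pilot estimate is the multilevel Monte Carlo scheme of \citet{WW07} and \citet{Krieg19}. The effect of a misspecified or estimated covariance on kriging is studied by \citet{Stein99} and \citet{PY01}.

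We set up the model in \S\ref{sec:model} and state the rates in \S\ref{sec:rates}. Upper bounds are proved in \S\ref{sec:upper} and lower bounds in \S\ref{sec:lower}. Prediction is treated in \S\ref{sec:pred}, and \S\ref{sec:concl} lists what remains open. Two longer proofs are in the Appendices.

\section{Stochastic Kriging and the Covariance Selection Problem}\label{sec:model}

The response surface on $[0,1]^D$ is $\Z=\mu+\M$, where $\mu$ is an unknown trend and $\M$ is a centered Gaussian field with covariance
\[
k(\x,\y)=\eta^2\prod_{d=1}^Dk_d(x_d,y_d),\qquad k_d(x,y)=p_d(x\wedge y)\,q_d(x\vee y).
\]
The averaged simulation outputs at distinct design points are
\[
Y_i=\Z(\x_i)+\varepsilon_i,\qquad i=1,\ldots,n.
\]
The design is independent of $\M$. Given the design, the errors $\varepsilon_i\sim N(0,\sigma_i^2)$ are independent of each other and of $\M$.

For a pair $(p,q)$, define
\begin{equation}\label{eq:uv}
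W=p'q-pq',\qquad u=1/W,\qquad v=(uq')'/q.
\end{equation}
Differentiating $uW=1$ shows that both $p$ and $q$ solve $-(uf')'+vf=0$. Thus $p(x\wedge y)q(x\vee y)$ is the Green's function of this equation, under the Robin conditions satisfied by $p$ at $0$ and by $q$ at $1$.

Let $\|f\|_{C^\beta}$ be the maximum of the sup norms of $f,\ldots,f^{(\lceil\beta\rceil-1)}$ and the H\"older constant of $f^{(\lceil\beta\rceil-1)}$ of order $\beta-\lceil\beta\rceil+1$.

\begin{assumption}\label{as:class}
Fix $D\geq2$, $\beta>2$ and $R\geq3$. Each $(p_d,q_d)$ belongs to the set $\mathcal P$ of pairs on $[0,1]$ with
\[
\|p\|_{C^\beta},\|q\|_{C^\beta}\leq R,\qquad p,q,W\geq1/R,\qquad q(0)=W(0)=1.
\]
Also $\eta^2\in[1/R,R]$, and $\sum_{\bm a\in\{0,1\}^D}\|\partial^{\bm a}\mu\|^2\leq R^2$, where $\|\cdot\|$ is the $\mathsf L^2$ norm.
\end{assumption}

We write $\mathcal K$ for the resulting class of covariances. The conditions at $0$ only fix the constants that could otherwise be moved between $p_d$, $q_d$ and $\eta$.

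\begin{assumption}\label{as:design}
The design points are independent and uniform on $[0,1]^D$. Each $\sigma_i$ is the value at $\x_i$ of an unknown function bounded by a known number $\sigma\in[0,1]$, which may depend on $n$.
\end{assumption}

\begin{example}[Constant Coefficients]
The exponential covariance has $p=e^{\theta x}/(2\theta)$ and $q=e^{-\theta x}$, so $u=1$ and $v=\theta^2$. The Dirichlet covariance of \citet{DZ18}, restricted to a closed subinterval of its domain, also has constant $u$ and $v$.
\end{example}

\begin{example}[One Dimension]
If $D=1$, then $\mathrm d\M=(q'/q)\M\dif x+\eta\sqrt W\dif B$ for a Brownian motion $B$, with a nondegenerate normal initial value. By Girsanov's theorem, two MCFs with the same $\eta^2W$ define equivalent laws. Hence no amount of data yields a consistent estimator of $v$.
\end{example}

\section{Minimax Rates}\label{sec:rates}

Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted by $C$, depend only on $D$, $\beta$ and $R$. We assume that $n$ exceeds such a constant. Put
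\[
L=\log n,\qquad m=\min\Big\{\frac nL,\ \frac{\sqrt n\,L^{D-2}}{\sigma}\Big\},
\]
so that $\sqrt n\leq m\leq n$, and define
\[
\rho_u=(mL)^{-\frac{2\beta-2}{2\beta-1}},\qquad
\rho_1=m^{-\frac{\beta-1}{\beta}},\qquad
\rho_v=m^{-\frac{\beta-2}{\beta}}.
\]
The \emph{minimax risk} for a function $f$ determined by $k$ is $\inf_{\hat f}\sup\E\|\hat f-f\|^2$. The infimum is over all estimators and the supremum is over all unknowns.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:class} and \ref{as:design}, for each $d$, the minimax risks for $u_d$, for $(p_d',q_d')$ and for $v_d$ are of exact order $\rho_u$, $\rho_1$ and $\rho_v$, respectively. A single estimator $\hat k$ with values in $\mathcal K$ attains all these orders.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Minimax Risks at the Two Extreme Noise Levels.}
\begin{tabular}{ccc}
\toprule
Noise & $u_d$ & $v_d$\\
\midrule
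$\sigma=1$ & $(\sqrt n\log^{D-1}n)^{-(2\beta-2)/(2\beta-1)}$ & $(\sqrt n\log^{D-2}n)^{-(\beta-2)/\beta}$\\[2pt]
$\sigma=0$ & $n^{-(2\beta-2)/(2\beta-1)}$ & $(n/\log n)^{-(\beta-2)/\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Informally, at resolution $h$ in one coordinate the data contain about $hm$ replicates of that factor. An increment over length $h$ has variance of order $h$. A local change in $q$ therefore becomes detectable at amplitude $m^{-1/2}$, whatever its width. Equating this amplitude with $h^\beta$ gives $\rho_1$ and $\rho_v$. It also explains why the denominator in their exponents is $2\beta$ rather than the usual $2\beta+1$.
\end{remark}

The shape of the covariance function itself can be estimated faster than its coefficients.

\begin{proposition}\label{prop:shape}
Under Assumptions~\ref{as:class} and \ref{as:design},
\[
\frac1m\lesssim\inf_{\hat r}\sup\,\sup_{\x,\y}\E\Big(\hat r(\x,\y)-\frac{k(\x,\y)}{k(\bm0,\bm0)}\Big)^2\lesssim\frac{L^2}{m}.
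\]
\end{proposition}

\subsection{A Reference Covariance}

All the proofs compare $k$ with one fixed kernel. Let
\[
G_1(x,y)=\frac{\cosh(x\wedge y)\cosh(1-x\vee y)}{\sinh1},\qquad G=G_1^{\otimes D}.
\]
The reproducing kernel Hilbert space (RKHS) of $G_1$ has squared norm $\|f\|^2+\|f'\|^2$. Its eigenfunctions are $1$ and $\sqrt2\cos(\pi jx)$, with eigenvalues $(1+\pi^2j^2)^{-1}$. The ordered eigenvalues $\lambda_i^{(s)}$ of $G_1^{\otimes s}$ satisfy the standard hyperbolic cross estimate \citep[Chapter 4]{DTU18}
\begin{equation}\label{eq:eig}
\lambda_i^{(s)}\asymp\frac{\log^{2s-2}(e+i)}{i^2},\qquad\text{and hence}\qquad
F_s(t):=\sum_i\min\{1,t\lambda_i^{(s)}\}\lesssim\sqrt t\,\log^{s-1}(e+t).
\end{equation}
Write $k\preceq\tilde k$ if $\tilde k-k$ is positive semidefinite, and let
\[
\dist(k,\tilde k)=|\eta^2-\tilde\eta^2|+\sum_d\sum_{r=0}^1\big(\|p_d^{(r)}-\tilde p_d^{(r)}\|_\infty+\|q_d^{(r)}-\tilde q_d^{(r)}\|_\infty\big).
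\]

\begin{lemma}\label{lem:compare}
If $|p|,|q|,|p'|,|q'|\leq R$ and $p,q,W\geq1/R$, then $C^{-1}G_1\preceq p(x\wedge y)q(x\vee y)\preceq CG_1$. For $k,\tilde k\in\mathcal K$,
\[
C^{-1}G\preceq k\preceq CG\qquad\text{and}\qquad\pm(k-\tilde k)\preceq C\dist(k,\tilde k)\,G.
\]
\end{lemma}

\begin{proof}
Let $t=p/q$, so $t'=W/q^2$. The MCF has the classical form $q(x)q(y)t(x\wedge y)$ \citep{MM65}. For a finite signed measure $\nu$, put $\nu(q)=\int q\dif\nu$ and $H_\nu(x)=\int_{(x,1]}q\dif\nu$. Then
\begin{equation}\label{eq:rep}
\iint p(x\wedge y)q(x\vee y)\,\nu(\mathrm dx)\tilde\nu(\mathrm dy)=t(0)\nu(q)\tilde\nu(q)+\int_0^1\frac W{q^2}H_\nu H_{\tilde\nu}.
\end{equation}
With $\nu_0=\nu[0,1]$ and $N(x)=\nu(x,1]$,
\[
\nu(q)=q(0)\nu_0+\int_0^1q'N,\qquad H_\nu(x)=q(x)N(x)+\int_x^1q'N.
\]
So for $\tilde\nu=\nu$ the form \eqref{eq:rep} is $O(\nu_0^2+\|N\|^2)$. It is also Lipschitz in $(p,q,p',q')$, in the sup norm, with a constant of that order. Applying the last two identities to the function $1/q$ and the measure $q\nu$ gives the matching lower bound. The same bounds hold for $G_1$, which is an MCF. Taking tensor products, and changing one factor at a time, proves the claims for $\mathcal K$.
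\end{proof}

The condition on the trend says that its norm in the RKHS of $G$ is at most $R$. Therefore $\mu\otimes\mu\preceq R^2G$.

\section{Covariance Estimation}\label{sec:upper}

Assumptions~\ref{as:class} and \ref{as:design} hold in this section.

\subsection{Bilinear Statistics}

Let $(\lambda_j,\phi_j)$ be the ordered eigenpairs of $G$, with each $\phi_j$ a product of cosines. Set
\[
\kappa=\frac{L^{2D-4}}{m^2}=\max\Big\{\frac{\sigma^2}n,\frac{L^{2D-2}}{n^2}\Big\}.
\]
Consider kernels $A=\sum_af_a\otimes g_a$, where the sum is finite and $f_a,g_a$ are bounded functions on $[0,1]^D$. With $\langle\cdot,\cdot\rangle$ the $\mathsf L^2$ inner product, put
\[
\|A\|_\kappa^2=\sum_{i,j}(\lambda_i+\kappa)(\lambda_j+\kappa)\langle A,\phi_i\otimes\phi_j\rangle^2.
\]
For estimating second moments, the scattered data are as good as observing the whole surface in white noise of intensity $\kappa$. Appendix~\ref{app:A} proves this in the following form.

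\begin{proposition}\label{prop:bilinear}
There is an explicit quadratic form $S(A)$ in the outputs, linear in $A$, such that $\E(S(A)-\langle A,k\rangle)^2\lesssim\|A\|_\kappa^2$.
\end{proposition}

\subsection{Isolating One Factor}

By symmetry we treat $d=1$ and drop the subscript from $p,q,u,v,W$. Write $k=k_1\otimes k_\perp$, with $\eta^2$ included in $k_\perp$. Let $(\lambda_i^\perp,\phi_i^\perp)$ be the ordered eigenpairs of $G_1^{\otimes(D-1)}$. For $m^{-3/4}\leq h\leq1$, define
\[
T_h=\frac1{\lceil hm\rceil}\sum_{i\leq\lceil hm\rceil}\frac{\phi_i^\perp\otimes\phi_i^\perp}{\lambda_i^\perp},\qquad c_h=\langle T_h,k_\perp\rangle.
\]
The number $c_h$ is unknown, but $c_h\asymp1$ by Lemma~\ref{lem:compare}. For functions $f,g$ on $[0,1]$, let $[f,g]_h$ be the kernel equal to $f\otimes g$ in the first coordinate times $T_h$ in the others. Write $k_1(f,g)=\langle f\otimes g,k_1\rangle$ and $|f|_h^2=G_1(f,f)+h^2\|f\|^2$.

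\begin{lemma}\label{lem:slice}
We have $\langle[f,g]_h,k\rangle=c_hk_1(f,g)$ and $\|[f,g]_h\|_\kappa^2\lesssim|f|_h^2|g|_h^2/(hm)$.
\end{lemma}

\begin{proof}
The first claim is immediate. Expanding in products of cosines gives
\[
\|[f,g]_h\|_\kappa^2=\frac1{\lceil hm\rceil^2}\sum_{i\leq\lceil hm\rceil}\Big(G_1(f,f)+\frac\kappa{\lambda_i^\perp}\|f\|^2\Big)\Big(G_1(g,g)+\frac\kappa{\lambda_i^\perp}\|g\|^2\Big).
\]
Since $\log(hm)\asymp L$, \eqref{eq:eig} gives $\lambda_i^\perp\gtrsim L^{2D-4}/(hm)^2=\kappa/h^2$ in this range.
\end{proof}

We bound $|f|_h$ by means of
\begin{equation}\label{eq:dual}
G_1(f,f)\lesssim\Big(\int|f|\Big)^2,\qquad G_1(f',f')\leq\|f\|^2\quad\text{if }f(0)=f(1)=0.
\end{equation}
The second bound follows by integration by parts, because $G_1(\cdot,\cdot)$ is the form dual to the squared RKHS norm.

We also need smoothing kernels. Let $x\in[0,1]$, $h\leq1/4$ and $r\in\{0,1,2\}$. Take the interval of length $h$ in $[h,1-h]$ whose midpoint is nearest to $x$, and rescale a fixed smooth bump to it. Multiply the bump by the polynomial of degree less than $\beta$ for which the product $K=K^r_{x,h}$ satisfies $\int KP=P^{(r)}(x)$ for all polynomials $P$ of degree less than $\beta$. Scaling and Taylor's formula give
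\begin{equation}\label{eq:K}
|K|\lesssim h^{-1-r},\quad|K'|\lesssim h^{-2-r},\quad
\Big|\int Kf-f^{(r)}(x)\Big|\lesssim h^{\gamma-r}\|f\|_{C^\gamma}\quad(r<\gamma\leq\beta).
\end{equation}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
\textbf{Step 1 ($p$ and $q$ up to constants).}
Let $h=m^{-1/(2\beta)}$, $\chi_h=h^{-1}\mathbf1_{[0,h]}$ and $K=K^r_{x,h}$. The support of $K$ lies to the right of that of $\chi_h$, so
\[
\langle[\chi_h,K]_h,k\rangle=c_q\int Kq,\qquad c_q:=c_h\int\chi_hp\asymp1.
\]
By \eqref{eq:dual} and \eqref{eq:K}, $|\chi_h|_h^2\lesssim1$, and $|K|_h^2\lesssim1$ if $r=0$. If $r\geq1$, then $\int K=0$ and so $|K|_h^2\lesssim h^{1-2r}$. Proposition~\ref{prop:bilinear} and Lemma~\ref{lem:slice} show that $S([\chi_h,K]_h)$ estimates $Q_r(x):=c_qq^{(r)}(x)$ with MSE
\[
O\big(h^{2\beta-2r}+h^{-2\max(r,1)}/m\big).
\]
This is $O(\rho_1)$ for $r=0,1$ and $O(\rho_v)$ for $r=2$. Replacing $\chi_h$ by $h^{-1}\mathbf1_{[1-h,1]}$ gives estimates of $P_r(x):=c_pp^{(r)}(x)$ with the same accuracy, where $c_p\asymp1$.

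\textbf{Step 2 ($W$ up to a constant).}
Now let $h=(mL)^{-1/(2\beta-1)}$, $r\in\{0,1\}$ and $K=K^r_{x,h}$. Let $j$ range over the integers in $[m^{2/3},m^{3/4}]$. Since $\beta/(2\beta-1)<2/3$, we have $j\geq h^{-\beta}$. Put $s_j(y)=\sqrt2\sin(\pi jy)$. Choose weights $w_j\propto1/j$ that sum to one, so $w_j\asymp1/(jL)$, and define
\[
A=\sum_jw_j\,[(Ks_j)',s_j']_{1/j}.
\]
The functions $s_j'$ are multiples of distinct eigenfunctions of $G_1$, so the summands are orthogonal for $\|\cdot\|_\kappa$. By \eqref{eq:dual} and \eqref{eq:K}, $|s_j'|_{1/j}^2\lesssim1$ and $|(Ks_j)'|_{1/j}^2\lesssim h^{-1-2r}$. Hence
\[
\|A\|_\kappa^2\lesssim h^{-1-2r}\sum_jw_j^2\frac jm\lesssim\frac{h^{-1-2r}}{mL}=h^{2(\beta-1-r)}.
\]
To compute $\langle A,k\rangle$, integrate by parts twice. Uniformly in $y$,
\[
\int_y^1(Ks_j)'q=-(Ks_jq)(y)+O(h^{-1-r}/j),\qquad\int_y^1s_j'q=-(s_jq)(y)+O(1/j).
\]
Substituting in \eqref{eq:rep} and using $s_j(y)^2=1-\cos(2\pi jy)$ gives
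\[
k_1((Ks_j)',s_j')=\int KWs_j^2+O(h^{-1-r}/j)=\int KW+O(h^{-1-r}/j).
\]
Since $W$ is bounded in $C^{\beta-1}$ and $j\geq h^{-\beta}$, this equals $W^{(r)}(x)+O(h^{\beta-1-r})$. Put $c_W=\sum_jw_jc_{1/j}\asymp1$. Then $S(A)$ estimates $W_r(x):=c_WW^{(r)}(x)$ with MSE $O(h^{2(\beta-1-r)})$. This is $O(\rho_u)$ for $r=0$ and $O(\rho_v)$ for $r=1$.

\textbf{Step 3 (removing the constants).}
The constants $c_p,c_q,c_W$ do not depend on $x$ or $r$. From $q(0)=W(0)=1$ we obtain
\[
q^{(r)}=\frac{Q_r}{Q_0(0)},\qquad W^{(r)}=\frac{W_r}{W_0(0)},\qquad p^{(r)}=\frac{P_r}{P_1(0)-P_0(0)q'(0)}.
\]
With \eqref{eq:uv}, these formulas express each of $p,q,p',q',u,v$ at $x$ as a rational function of finitely many estimated quantities. The true arguments lie in a known bounded set on which all denominators are bounded below. Each function is Lipschitz on that set. Extend it to a globally Lipschitz function and substitute the estimates. Uniformly in $x$, the resulting MSE is $O(\rho_1)$ for $p,q,p',q'$, $O(\rho_u)$ for $u$, and $O(\rho_v)$ for $v$.

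\textbf{Step 4 (an estimate in $\mathcal K$).}
For a pair in $\mathcal P$, take the squared $\mathsf L^2$ distances from its six functions to the estimates of Step 3, divide each by its rate, and add them. Let $(\hat p,\hat q)$ be the first member of a fixed $C^2$-dense sequence in $\mathcal P$ that comes within $1$ of the infimum of this criterion. The criterion has expectation $O(1)$ at the truth. By the triangle inequality, $(\hat p,\hat q)$ attains all the rates.

Do this for every $d$, and let $\hat k_0=\bigotimes_d\hat k_d$. With $A_0=[1,1]_1$, let $\hat\eta^2$ be $S(A_0)/\langle A_0,\hat k_0\rangle$ truncated to $[1/R,R]$. Then $\hat k=\hat\eta^2\hat k_0$ belongs to $\mathcal K$.
\end{proof}

For use in \S\ref{sec:pred}, we note that
\begin{equation}\label{eq:dist}
\E\dist(\hat k,k)^3\lesssim\rho_1\leq m^{-1/2}.
\end{equation}
Indeed, a function $f$ that is bounded and Lipschitz, with constants $O(1)$, satisfies $\|f\|_\infty^3\lesssim\|f\|^2$. This handles the factors. For the scale, $A_0$ is positive semidefinite, $\langle A_0,G\rangle=1$ and $\|A_0\|_\kappa^2\lesssim1/m$. By Lemma~\ref{lem:compare}, the bounded variable $|\hat\eta^2-\eta^2|$ is at most $C$ times the error in the factors plus $C|S(A_0)-\langle A_0,k\rangle|$.

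\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:shape}]
Put $q_h(x)=\int K^0_{x,h}q=q(x)+O(h^\beta)$. Fix a small dyadic $h_0$ such that $q_h\geq1/(2R)$ for $h\leq h_0$. For dyadic $h\in[m^{-1/4},h_0/2]$, consider
\[
S([\chi_h,K^0_{x,h}-K^0_{x,2h}]_h)\qquad\text{and}\qquad S([\chi_h,K^0_{x,2h}]_h).
\]
Up to a common factor of order one, these estimate $q_h(x)-q_{2h}(x)=O(h)$ and $q_{2h}(x)$. The first has MSE $O(1/m)$, because the difference of kernels has integral zero and hence $|\cdot|_h^2\lesssim h$. The second has MSE $O(1/(hm))$.

Truncate the denominator to its known range and take the ratio. It estimates $q_h(x)/q_{2h}(x)-1$ with MSE $O(1/m+h^2/(hm))=O(1/m)$. After a further truncation we obtain $\log(q_h(x)/q_{2h}(x))$ with the same accuracy. Likewise, the statistics $S([\chi_{h_0},K^0_{x,h_0}]_{h_0})$ give $\log(q_{h_0}(x)/q_{h_0}(0))$ with MSE $O(1/m)$.

Telescope over the $O(L)$ scales, at $x$ and at $0$. The bias at the finest scale is $O(m^{-\beta/4})$, so we estimate $\log(q(x)/q(0))$ with MSE $O(L^2/m)$. The same holds for $p$ and for the other coordinates. Adding, truncating and exponentiating completes the proof.
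\end{proof}

\section{Information Bounds}\label{sec:lower}

\subsection{Local Changes of Variable}

We perturb Brownian motion by a change of variable, an operation that preserves MCFs \citep[Corollary 1]{DZ18}. Each perturbation leaves the law of the field outside one slab unchanged.

Take $\mu=0$, $\eta=1$ and $k_d=1+x\wedge y$ for $d\geq2$. Divide the first coordinate into $\ell$ open intervals of length $h=1/\ell$. These define $\ell$ slabs of the cube. On the interval $(a,a+h)$ write $z=(x-a)/h$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\omega\in\{0,1\}^\ell$ and $\alpha>0$, define $t$ by $t(0)=1$ and $t'=1+\alpha\omega_i\psi(z)$ on the $i$th interval. Then $t(x)=1+x$ at the ends of every interval. We use two families:
\begin{align*}
\text{(A)}&\quad q=1,\quad p=t, && u=1/t',\quad v=0, && \alpha\leq ch^{\beta-1};\\
\text{(B)}&\quad q=(t')^{-1/2},\quad p=qt, && u=1,\quad v=q''/q, && \alpha\leq ch^\beta.
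\end{align*}
Both lie in $\mathcal P$ if $c$ is small.

Fix a design and a slab $i$. Let $n_i$ be the number of design points in the slab and $\Sigma$ their error covariance matrix. Let $b(z,z')=z\wedge z'-zz'$, and let
\[
g=\frac{(1+\alpha\psi)^{-1/2}-1}{C\alpha},
\]
with $C$ chosen so that $|g''|\leq1$. Since $g(0)=g(1)=0$, we have $\|g'\|\leq1$ and thus $g\otimes g\preceq b$. Let $K_b$ and $K_g$ be the matrices of $b\otimes k_\perp$ and $(g\otimes g)\otimes k_\perp$ at the points of the slab, in the coordinate $z$. Put
\[
V=hK_b+\Sigma,\qquad e_i=\tr(V^{-1}hK_b),\qquad\tilde e_i=\tr(V^{-1}hK_g).
\]
Then $\tilde e_i\leq e_i\leq n_i$. Let $\KL_i$ be the Kullback--Leibler divergence of the law of the data with $\omega_i=1$ from the law with $\omega_i=0$, maximized over the other entries of $\omega$.

\begin{lemma}\label{lem:KL}
We have $\KL_i\lesssim\alpha^2e_i$ in family (A), and $\KL_i\lesssim\alpha^2(e_i+\tilde e_i/h)$ in family (B).
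\end{lemma}

\begin{proof}
Write $\M(x,\y)=q(x)B(t(x),\y)$, where $B$ has covariance $\min(\cdot,\cdot)\otimes k_\perp$. Reveal the field and the errors outside the slab. This can only increase the divergence, and the revealed variables have the same law under both hypotheses. It remains to bound the expected conditional divergence.

Let $\theta(z)=z+\alpha\int_0^z\psi$, and regard the function $q$ for $\omega_i=1$ as a function of $z$. Inside the slab, $B$ is the linear interpolant of its boundary values plus an independent Brownian bridge. So the two conditional means of $\M$ differ by
\[
(q(z)-1)\,\M(a,\y)+(q(z)\theta(z)-z)\,\big(\M(a+h,\y)-\M(a,\y)\big).
\]
The two fields in this expression are independent, with covariances $(1+a)k_\perp$ and $hk_\perp$. The function $q\theta-z$ vanishes at both ends and has derivative $O(\alpha)$. Its tensor square is therefore $\preceq C\alpha^2b$, and the second term contributes $O(\alpha^2e_i)$ to the expected divergence. The first term is zero in (A). In (B) it contributes $O(\alpha^2\tilde e_i/h)$.

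The conditional covariances are $hb\otimes k_\perp$ and $h\tilde b\otimes k_\perp$, where $\tilde b(z,z')=q(z)q(z')b(\theta(z),\theta(z'))$. The squared RKHS norm of $\tilde b$, on functions vanishing at both ends, is $\int((f/q)')^2/\theta'$. By Poincar\'e's inequality it equals $(1+O(\alpha))\|f'\|^2$. Hence $\pm(\tilde b-b)\preceq C\alpha b$.

Let $\tilde V$ be the conditional covariance of the data for $\omega_i=1$. Put $E=V^{-1/2}(\tilde V-V)V^{-1/2}$ and $H=V^{-1/2}hK_bV^{-1/2}$. Then $\pm E\preceq C\alpha H$ and $0\preceq H\preceq I$. Comparing diagonal entries in an eigenbasis of $E$ gives $\tr E^2\lesssim\alpha^2\tr H^2\leq\alpha^2e_i$. For small $\alpha$, the covariance term of the divergence is $\frac12(\tr E-\log\det(I+E))\leq\tr E^2$.
\end{proof}

On the $i$th interval, $u$, $q'$ and $v$ depend on $\omega$ only through $\omega_i$. Let $\Delta$ be the squared $\mathsf L^2$ change in the target when $\omega_i$ is switched. It has order $\alpha^2h$ for $u$ in (A). In (B) it has order $\alpha^2/h$ for $q'$ and $\alpha^2/h^3$ for $v$. Assouad's argument and Pinsker's inequality \citep[Chapter 2]{Tsybakov09} bound the minimax risk from below by
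\begin{equation}\label{eq:assouad}
\frac\Delta4\sum_{i=1}^\ell\Big(1-\sqrt{\E\,\KL_i/2}\Big)_+,
\end{equation}
where the expectation is over the design. This is of order $\Delta\ell$ whenever the average of $\E\,\KL_i$ is at most $1/2$.

\subsection{Arbitrary Designs}

The precision $\sigma_i^{-2}$ is proportional to the number of replications at $\x_i$. We therefore measure the simulation budget by $\sum_i\sigma_i^{-2}$.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{as:class} hold and let $\sigma\in[0,1]$. Take any $n$ design points and known error variances, fixed before any output is seen, with $\sum_i\sigma_i^{-2}\leq n/\sigma^2$. Put $m_*=\min\{n,\sqrt nL^{D-2}/\sigma\}$. For each $d$, the minimax risks for $u_d$, $q_d'$ and $v_d$ are at least of order
\[
\rho_u,\qquad m_*^{-(\beta-1)/\beta},\qquad m_*^{-(\beta-2)/\beta},
\]
respectively. If the design is a Cartesian product, then for some $d$ the minimax risk for $v_d$ is also at least of order $n^{-2(\beta-2)/D}$.
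\end{theorem}

\begin{proof}
First suppose $\sigma>0$, and let $N_i$ be the total precision in slab $i$. The map $A\mapsto\tr(A(A+\Sigma)^{-1})$ is increasing on positive semidefinite matrices. If $A=\sum_j\bm z_j\bm z_j^\top$, then $A+\Sigma\succeq\bm z_j\bm z_j^\top+\Sigma$ for each $j$, so
\[
\tr(A(A+\Sigma)^{-1})\leq\sum_j\min\{1,\bm z_j^\top\Sigma^{-1}\bm z_j\}.
\]
Dominate $b\otimes k_\perp$ by $CG$ and expand $G$ in its bounded eigenfunctions. This gives $e_i\lesssim F_D(hN_i)$. Next use $V\succeq hK_g+\Sigma$ and $k_\perp\preceq CG_1^{\otimes(D-1)}$. This gives $\tilde e_i\lesssim F_{D-1}(hN_i)$.

The functions $F_s$ are concave, and the average of $hN_i$ is at most $h^2n/\sigma^2$. Combining \eqref{eq:eig} with $\tilde e_i\leq e_i\leq n_i$ yields
\begin{equation}\label{eq:avg}
\frac1\ell\sum_ie_i\lesssim hmL,\qquad\frac1\ell\sum_i\tilde e_i\lesssim hm_*.
\end{equation}
Here we used $\log(n/\sigma^2)\lesssim L$ for $\sigma\geq1/n$. For $\sigma<1/n$, including $\sigma=0$, we have $mL=m_*=n$, and the bound by $n_i$ suffices.

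In (A), take $\ell=\lceil(mL)^{1/(2\beta-1)}\rceil$ and $\alpha=ch^{\beta-1}$. By Lemma~\ref{lem:KL}, the average divergence is $O(\alpha^2hmL)=O(c^2)$. For small $c$, \eqref{eq:assouad} is of order $\alpha^2\asymp\rho_u$.

In (B), take $\ell=\lceil m_*^{1/(2\beta)}\rceil$ and $\alpha=ch^\beta$. Since $hL\lesssim1$ and $m\leq m_*$, the average divergence is $O(\alpha^2m_*)=O(c^2)$. Then \eqref{eq:assouad} is of order $h^{2\beta-2}$ for $q'$ and $h^{2\beta-4}$ for $v$, as claimed.

In a Cartesian product, some coordinate takes at most $n^{1/D}$ values. Use (B) in that coordinate, with $\ell=2\lceil n^{1/D}\rceil$ and $\alpha=ch^\beta$. At least half of the slabs are empty and have $\KL_i=0$. So \eqref{eq:assouad} is at least of order $h^{2\beta-4}$.
\end{proof}

\begin{remark}
We always have $m\leq m_*\leq mL$, and $m_*=m$ when $\sigma\geq L^{D-1}/\sqrt n$. For $D>4\beta$, a random design with unit noise learns the potentials polynomially faster than any lattice of the same size with no noise.
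\end{remark}

\subsection{Random Designs}

When the noise is very small, Theorem~\ref{thm:design} falls short of Theorem~\ref{thm:main} by a logarithmic factor. The next result, proved in Appendix~\ref{app:B}, closes the gap.

\begin{proposition}\label{prop:baker}
Let $D\geq2$, $g(0)=g(1)=0$ and $|g''|\leq1$. If $K_b$ and $K_g$ are formed at $N$ independent uniform points of $[0,1]^D$, then
\[
\E\tr(K_b^{-1}K_g)\lesssim N/\log(e+N).
\]
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and Proposition~\ref{prop:shape}]
Take all $\sigma_i=\sigma$. The bound \eqref{eq:avg} holds for every realization of the design, so the argument for $u$ is unchanged.

Given $n_i$, the rescaled points of slab $i$ are independent and uniform, and $\tilde e_i\leq\tr(K_b^{-1}K_g)$. For $h\gtrsim n^{-1/4}$, Proposition~\ref{prop:baker} gives
\[
\E\tilde e_i\lesssim\sqrt n+\E n_i/L\lesssim hn/L.
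\]
With \eqref{eq:avg}, the average of $\E\tilde e_i$ is $O(hm)$. Hence, in (B), the average of $\E\,\KL_i$ is $O(\alpha^2m)$ whenever $n^{-1/4}\lesssim h\lesssim1/L$. Taking $\ell=\lceil m^{1/(2\beta)}\rceil$ and $\alpha=ch^\beta$ in \eqref{eq:assouad} gives $\rho_1$ and $\rho_v$.

For Proposition~\ref{prop:shape}, use (B) with $\ell=\lceil L\rceil$ and $\alpha=c/\sqrt m$. Some slab has $\E\,\KL_i\leq1/2$. At $\x=(x,0,\ldots,0)$ we have $k(\x,\x)/k(\bm0,\bm0)=t(x)/t'(x)$. Choose $x$ in that slab where $|\psi|$ is largest. Switching $\omega_i$ changes the ratio by order $\alpha$, and the two-point bound gives a risk of order $\alpha^2$.
\end{proof}

\section{Prediction with the Learned Covariance}\label{sec:pred}

In this section the error variances are known and $\mu$ lies in a known finite-dimensional space, as in the usual formulation of SK. A \emph{target} is a variable $\xi=\int\Z\dif\nu$, where $\nu$ is a finite signed measure that may depend on the design. Values, differences and averages of $\Z$ are examples.

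For $\tilde k\in\mathcal K$, let $\hat\xi(\tilde k)$ be the best linear unbiased predictor of $\xi$ computed as if $\tilde k$ were the covariance. Let $s^2(\tilde k)$ be the MSE that this computation reports. We consider targets for which, almost surely, an unbiased linear predictor exists and $s(k)>0$. The same outputs are used for $\hat k$ and for prediction.

\begin{theorem}\label{thm:plugin}
In this setting, under Assumptions~\ref{as:class} and \ref{as:design}, uniformly over the unknowns and the targets,
\[
\E\frac{(\hat\xi(\hat k)-\hat\xi(k))^2}{s^2(k)}\lesssim m^{-1/10},\qquad
\E\Big|\frac{s^2(\hat k)}{s^2(k)}-1\Big|\lesssim m^{-1/6}.
\]
Consequently, as $n\to\infty$, $\E[(\xi-\hat\xi(\hat k))^2/s^2(k)]\to1$, and $(\xi-\hat\xi(\hat k))/s(\hat k)$ converges in law to $N(0,1)$, with the same uniformity.
\end{theorem}

\begin{proof}
Condition on the design. The errors of unbiased linear predictors form an affine space of linear functionals of $(\M,\varepsilon)$. The error $r(\tilde k)=\xi-\hat\xi(\tilde k)$ minimizes $\Var_{\tilde k}$ over this space. By Lemma~\ref{lem:compare}, the forms $\Var_{\tilde k}$ are uniformly comparable, and for any two such functionals $X,X'$,
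\begin{equation}\label{eq:forms}
|\Cov_{\tilde k}(X,X')-\Cov_{\bar k}(X,X')|\lesssim\dist(\tilde k,\bar k)\sqrt{\Var_kX\,\Var_kX'}.
\end{equation}
Comparing minima gives $s^2(\tilde k)/s^2(k)=1+O(\dist(\tilde k,k))$. The second bound now follows from \eqref{eq:dist}.

Let $X=r(\bar k)-r(\tilde k)$. By optimality, $\Cov_{\tilde k}(r(\tilde k),X)=\Cov_{\bar k}(r(\bar k),X)=0$. Hence
\[
\Var_{\bar k}X=\Cov_{\tilde k}(r(\tilde k),X)-\Cov_{\bar k}(r(\tilde k),X),
\]
and \eqref{eq:forms} yields $\Var_kX\lesssim\dist(\tilde k,\bar k)^2s^2(k)$. Thus $U(\tilde k)=(r(\tilde k)-r(k))/s(k)$ is a centered Gaussian process on $\mathcal K$ whose increments have standard deviation $O(\dist)$.

The second derivatives of $p$ and $q$ are bounded on $\mathcal P$. So the logarithm of the $\delta$-covering number of $(\mathcal K,\dist)$ is $O(1/\delta)$ \citep[Theorem 2.7.1]{vdVW96}. Dudley's entropy bound \citep[Corollary 2.2.5]{vdVW96} gives, for every design and every $\delta>0$,
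\[
\E\sup_{\dist(\tilde k,k)\leq\delta}U(\tilde k)^4\lesssim\delta^2.
\]
Since $\mathcal K$ has bounded diameter, the Cauchy--Schwarz inequality and \eqref{eq:dist} give
\[
\E U(\hat k)^2\lesssim\delta+\mathbb P(\dist(\hat k,k)>\delta)^{1/2}\lesssim\delta+m^{-1/4}\delta^{-3/2}.
\]
Taking $\delta=m^{-1/10}$ proves the first bound. The remaining claims follow because $r(k)/s(k)$ is exactly standard normal.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

In two or more dimensions, the S-L equations behind a smooth, nondegenerate product MCF need not be specified in advance. A uniform random design determines their coefficients at the rates of Theorem~\ref{thm:main}, and the fitted covariance can be used for prediction with the same data.

Several questions remain. Our estimator needs $\beta$, $R$ and $\sigma$. Steps 1 and 2 require no matrix inversion or likelihood search, but we make no claim about the cost of the projection in Step 4, and we have not studied finite-sample performance. Proposition~\ref{prop:shape} leaves a logarithmic gap, and the exponents in Theorem~\ref{thm:plugin} are not claimed to be sharp. The upper bounds are proved only for uniform random designs. The lower bounds do not cover sequential designs or common random numbers.

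\appendix

\section{Proof of Proposition~\ref{prop:bilinear}}\label{app:A}

Split the sample into two halves. In each half, use $\lfloor n/4\rfloor$ points for a pilot estimate and another $\lfloor n/4\rfloor$ for a correction.

\textbf{The pilot.}
Let $\Pi_t=\sum_{j\leq2^t}\phi_j\otimes\phi_j$. Divide the pilot points into disjoint batches $I_0,\ldots,I_T$ with $|I_t|=2^{t+D+2}$ and $T$ as large as possible, so $2^T\asymp n$. Starting from $\tilde\Z_{-1}=0$, set
\[
\tilde\Z_t(\x)=\tilde\Z_{t-1}(\x)+\frac1{|I_t|}\sum_{i\in I_t}\Pi_t(\x,\x_i)\big(Y_i-\tilde\Z_{t-1}(\x_i)\big).
\]
Condition on $\Z$ and the earlier batches. Since $\tilde\Z_{t-1}$ is in the range of $\Pi_t$, the mean of $\tilde\Z_t(\x)$ is $\Pi_t\Z(\x)$. Its variance is at most
\[
\frac1{|I_t|}\int\Pi_t(\x,\y)^2\big((\Z-\tilde\Z_{t-1})(\y)^2+\sigma^2\big)\dif\y.
\]
Because $\phi_j^2\leq2^D$, we have $\int\Pi_t(\x,\y)^2\dif\y\leq|I_t|/4$. Because $k+\mu\otimes\mu\preceq CG$, \eqref{eq:eig} gives
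\[
\E(\Z-\Pi_t\Z)(\x)^2\lesssim\sum_{j>2^t}\lambda_j\lesssim2^{-t}L^{2D-2}.
\]
Therefore $E_t=\sup_{\x}\E(\Z-\tilde\Z_t)(\x)^2$ satisfies $E_{-1}\lesssim1$ and
\[
E_t\leq C2^{-t}L^{2D-2}+(E_{t-1}+\sigma^2)/4.
\]
It follows that $E_T\lesssim L^{2D-2}/n+\sigma^2\lesssim n\kappa$. Denote the two final pilots by $\tilde\Z^{(1)}$ and $\tilde\Z^{(2)}$, and put $\zeta_s=(\Z-\tilde\Z^{(s)})^2+\sigma^2$. Then
\begin{equation}\label{eq:zeta}
\sup_{\x}\E\zeta_s(\x)\lesssim n\kappa,\qquad s=1,2.
\end{equation}

\textbf{The statistic.}
Let $J_s$ be the correction batch of half $s$. Define
\[
\hat\Z_s(f)=\langle f,\tilde\Z^{(s)}\rangle+\frac1{|J_s|}\sum_{i\in J_s}f(\x_i)\big(Y_i-\tilde\Z^{(s)}(\x_i)\big),\qquad
S(A)=\sum_a\hat\Z_1(f_a)\hat\Z_2(g_a).
\]
Write $\hat\Z_s(f)=\langle f,\Z\rangle+\epsilon_s(f)$. Given $\Z$ and both pilots, the linear functionals $\epsilon_1$ and $\epsilon_2$ are independent and centered, and $\epsilon_s(f)$ has variance at most $Cn^{-1}\int f^2\zeta_s$. Regarding $A$ as an integral operator,
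\begin{equation}\label{eq:split}
S(A)=\langle A,\Z\otimes\Z\rangle+\epsilon_1(A\Z)+\epsilon_2(A^\top\Z)+\sum_a\epsilon_1(f_a)\epsilon_2(g_a).
\end{equation}

\textbf{The error.}
Let $A_{ij}=\langle A,\phi_i\otimes\phi_j\rangle$, and let $\|\cdot\|_{\mathrm{HS}}$ be the Hilbert--Schmidt norm. The form $\langle A,\M\otimes\M\rangle$ has mean $\langle A,k\rangle$ and variance at most
\[
2\|k^{1/2}Ak^{1/2}\|_{\mathrm{HS}}^2\lesssim\|G^{1/2}AG^{1/2}\|_{\mathrm{HS}}^2=\sum_{i,j}\lambda_i\lambda_jA_{ij}^2.
\]
Since $\mu\otimes\mu\preceq R^2G$, the three terms of $\langle A,\Z\otimes\Z\rangle$ that involve $\mu$ have second moments of at most the same order.

Given the whole design, $\Z$ and the pilots are jointly Gaussian. Jointly normal variables, centered or not, satisfy $\E X^2X'^2\leq3\,\E X^2\,\E X'^2$. The conditional law of $\Z$ does not depend on the design. The conditional means of $\zeta_1(\x)$ and $\zeta_2(\y)$ depend on disjoint sets of design points, so they are independent. With \eqref{eq:zeta}, these facts give
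\[
\E[(A\Z)(\x)^2\zeta_1(\x)]\lesssim n\kappa\,\E(A\Z)(\x)^2,\qquad\E[\zeta_1(\x)\zeta_2(\y)]\lesssim(n\kappa)^2.
\]
Hence $\E\epsilon_1(A\Z)^2\lesssim\kappa\E\|A\Z\|^2\lesssim\kappa\sum\lambda_jA_{ij}^2$, and symmetrically $\E\epsilon_2(A^\top\Z)^2\lesssim\kappa\sum\lambda_iA_{ij}^2$. Applying the conditional variance bound twice, the last term of \eqref{eq:split} has second moment at most
\[
\frac C{n^2}\iint A(\x,\y)^2\,\E[\zeta_1(\x)\zeta_2(\y)]\dif\x\dif\y\lesssim\kappa^2\sum_{i,j}A_{ij}^2.
\]
The four bounds add up to $O(\|A\|_\kappa^2)$. \qed

\section{Proof of Proposition~\ref{prop:baker}}\label{app:B}

The trace is at most $N$, so we may assume that $N$ is large.

\textbf{Step 1 (reduction to the pinned sheet).}
Write the kernel of $K_g$ as $\sum_jf_j\otimes f_j$. Then $\tr(K_b^{-1}K_g)$ is the sum of the squared norms of the minimum-norm interpolants of the $f_j$ in the RKHS of $b\otimes k_\perp$. It therefore increases when points are added.

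By Lemma~\ref{lem:compare}, the kernels $1+y\wedge y'$ and $b((1+y)/3,(1+y')/3)$ are comparable. At the cost of a constant factor, we may thus replace $k_\perp$ by $b^{\otimes(D-1)}$ and take the points uniform on $[0,1]\times[1/3,2/3]^{D-1}$. Among $2\cdot3^{D-1}N$ uniform points of the cube, at least $N$ fall in this box with probability at least $1/2$. On that event the first $N$ of them are independent and uniform in the box. So it suffices to prove the proposition for $k_\perp=b^{\otimes(D-1)}$ and uniform points in the cube.

\textbf{Step 2 (dyadic expansion).}
Let $B_l$ be the sum of $f\otimes f$ over the tent functions $f$ of height one on the dyadic intervals of length $2^{-l}$. The L\'evy--Ciesielski expansion is $b=\frac14\sum_{l\geq0}2^{-l}B_l$. For a vector $\lv$ of $D$ nonnegative integers with sum $|\lv|$, let $B_{\lv}$ be the matrix of $\bigotimes_dB_{l_d}$ at the $N$ points. Define
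\[
K=\sum_{\lv}2^{-|\lv|}B_{\lv}=4^DK_b,\qquad
K^{i,j}=\sum_{l_1\geq i,\ l_2\geq j}2^{-|\lv|}B_{\lv},\qquad
E_i=\sum_{l_1=i}2^{-|\lv|}B_{\lv}.
\]
The $2^i$ tent coefficients of $g$ at level $i$ are $O(4^{-i})$. By the Cauchy--Schwarz inequality, $g\otimes g\preceq C\sum_i4^{-i}B_i$, and so $K_g\preceq C\sum_i2^{-i}E_i$.

Let $s=\lfloor(\log_2N)/(4D)\rfloor$. Since $\tr(K^{-1}E_i)\leq N$, the levels $i>s$ contribute $O(2^{-s}N)$. It remains to prove
\begin{equation}\label{eq:goal}
\E\tr(K^{-1}E_i)\lesssim N/\log N\qquad\text{for }i\leq s.
\end{equation}
Put $\Lambda=\log^{D-1}N$, $\gamma=\Lambda^2/N$ and $\tau=\gamma/\log^2N$.

\textbf{Step 3 (few eigenvalues are small).}
We claim that, for some constant $c_0\in(0,1]$ and all $1\leq t\leq\log^2N$,
\begin{equation}\label{eq:count}
\E\,\#\{\text{eigenvalues of }K^{2s,0}\text{ below }c_0\gamma/t\}\lesssim N/t+N/\log N.
\end{equation}
Choose $J$ with $2^J\asymp tN/\Lambda$, and let $\mathcal S=\{\lv:|\lv|=J,\ l_1\geq2s\}$. Then $J-2s\asymp J\asymp\log N$, so $|\mathcal S|\asymp\Lambda$. With $B=\sum_{\lv\in\mathcal S}B_{\lv}$, we have $K^{2s,0}\succeq2^{-J}B$.

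The diagonal entry of $B$ at $\x$ is at least $4^{-D}\sum_{\lv\in\mathcal S}\prod_d\iota_{d,l_d}$. Here $\iota_{d,l}$ indicates that $x_d$ lies in the middle half of its dyadic interval of length $2^{-l}$. This happens exactly when binary digits $l+1$ and $l+2$ of $x_d$ differ, so the $\iota_{d,l}$ are independent fair bits. The sum has mean $2^{-D}|\mathcal S|$. Two of its terms are independent unless their indices agree in some coordinate, so its variance is $O(\Lambda J^{D-2})$. By Chebyshev's inequality, for a constant $c_1>0$, the expected number of diagonal entries below $2c_1\Lambda$ is $O(N/\log N)$.

An entry of $B_{\lv}$ lies in $[0,1]$, and it vanishes unless its two points share a dyadic box with sides $2^{-l_d}$. So each off-diagonal entry of $B$ has second moment at most
\[
\sum_{\lv,\lv'\in\mathcal S}2^{-|\lv\vee\lv'|}=2^{-J}\sum_{\lv,\lv'\in\mathcal S}2^{-\|\lv-\lv'\|_1/2}\lesssim\Lambda2^{-J}.
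\]
The expected number of eigenvalues of the off-diagonal part with modulus above $c_1\Lambda$ is therefore $O(N^22^{-J}/\Lambda)=O(N/t)$.

Consider the vectors that are orthogonal to the corresponding eigenvectors and vanish at the small diagonal entries. On this subspace the form of $B$ is at least $c_1\Lambda$. Since $2^{-J}\Lambda\asymp\gamma/t$, the min-max principle proves \eqref{eq:count}.

\textbf{Step 4 (the baker's map).}
The map
\[
\Phi(\x)=\Big(2x_1-\lfloor2x_1\rfloor,\ \frac{x_2+\lfloor2x_1\rfloor}2,\ x_3,\ldots,x_D\Big)
\]
preserves Lebesgue measure. If $l_1\geq1$, it sends the dyadic boxes of type $\lv$ bijectively to those of type $(l_1-1,l_2+1,l_3,\ldots,l_D)$. On each such box it is affine and increasing in each coordinate, so it carries products of tents to products of tents. Thus $K^{i+1,j}$ at the design equals $K^{i,j+1}$ at the image of the design. The law of $K^{i,j}$ therefore depends only on $i+j$, and
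\[
f(i+j)=\E\log\det(\tau I+K^{i,j})
\]
is a well-defined nonincreasing function of $i+j$.

We next show that
\begin{equation}\label{eq:range}
f(0)-f(2s)\lesssim N.
\end{equation}
The matrix $2^{-|\lv|}B_{\lv}$ is a sum of $2^{|\lv|}$ matrices of rank at most one, each with expected trace at most $N4^{-|\lv|}$. Since $\tau\leq\gamma$, Hadamard's and Jensen's inequalities give
\[
f(0)\leq N\log\gamma+\sum_{J\geq0}(J+1)^{D-1}2^J\log\big(1+(N/\Lambda)^24^{-J}\big)\leq N\log\gamma+CN.
\]
In the other direction, every eigenvalue of $\tau I+K^{2s,0}$ is at least $\tau$. Integrating \eqref{eq:count} gives
\[
f(2s)\geq N\log(c_0\gamma)-C\int_1^{\log^2N}\Big(\frac Nt+\frac N{\log N}\Big)\frac{\mathrm dt}t\geq N\log\gamma-CN.
\]
This proves \eqref{eq:range}.

\textbf{Step 5 (averaging over levels).}
Fix $i\leq s$ and $0\leq j<s$. The part of $E_i$ with $l_2\geq j$ is $K^{i,j}-K^{i+1,j}$. Since $K\succeq K^{i,j}$ and $\log\det$ is concave,
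\begin{align*}
\E\tr\big((\tau I+K)^{-1}(K^{i,j}-K^{i+1,j})\big)
&\leq\E\tr\big((\tau I+K^{i,j})^{-1}(K^{i,j}-K^{i+1,j})\big)\\
&\leq f(i+j)-f(i+j+1).
\end{align*}
By symmetry, the same bound holds for the part with $l_d\geq j$, for each $d\geq2$. The part with $l_d<j$ for all $d\geq2$ is dominated by $K$ and has rank at most $2^{Ds}\leq N^{1/4}$. Hence
\[
\E\tr((\tau I+K)^{-1}E_i)\leq N^{1/4}+(D-1)\big(f(i+j)-f(i+j+1)\big).
\]
Average over $j$. The sum telescopes, and by \eqref{eq:range} the left side is $O(N/s)=O(N/\log N)$.

It remains to remove $\tau$. Since $E_i\preceq K$,
\[
\tr\big((K^{-1}-(\tau I+K)^{-1})E_i\big)\leq\tau\tr(\tau I+K)^{-1}.
\]
On the right, each eigenvalue of $K$ that is at least $c_0\gamma/\log N$ contributes $O(1/\log N)$. Each smaller eigenvalue contributes at most one, and by \eqref{eq:count} and $K\succeq K^{2s,0}$ their expected number is $O(N/\log N)$. This proves \eqref{eq:goal}. \qed

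\end{document}
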